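# How Far the Upper Safeguard Can Be Relaxed in a Trust Region Method with Simple Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region method of Zhou, Sun and Zhang uses a scalar model Hessian $\gamma_kI$, and its analysis relies on a fixed upper bound $\gamma_{\max}$ for $\gamma_k$. We determine how far this bound can be relaxed in their three-point scheme, for functions that are bounded below and have an $L$-Lipschitz gradient. With variable bounds $\Gamma_k\ge1$, global convergence is guaranteed if and only if $\liminf\Gamma_k/3^k=0$. Otherwise there is a smooth strongly convex function on which the method, with initial radius $\|g_0\|$, converges to a nonstationary point from every start outside the unit ball. With a fixed bound and averaging weights bounded away from one, the worst-case iteration count is larger than the usual $\varepsilon^{-2}$ bound by a factor of exact order $\log(\gamma_{\max}/L)$, when $L$ and $\gamma_{\max}/L$ exceed an absolute constant and $\varepsilon$ is small. For the corresponding schemes with equally spaced nodes and arbitrary starting values, the bound can be dropped exactly when the number of points is even.

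**Key words.** trust region method, Barzilai-Borwein method, multi-point quasi-Newton equation, counterexample, worst-case complexity

**AMS(2010)** 65K05, 90C30, 90C60

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n}f(x),\tag{1.1}$$

where $f$ is bounded below and $g=\nabla f$ is Lipschitz continuous with constant $L$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Zhou, Sun and Zhang [11] proposed a trust region method for (1.1) with model Hessian $\gamma_kI$ and the nonmonotone acceptance test of Zhang and Hager [10]. Their Scheme I replaces the Barzilai-Borwein (BB) quotient $s_k^Ty_k/s_k^Ts_k$ of [1] by

$$\gamma_{k+1}^*=\frac{r_k^Tw_k}{r_k^Tr_k},\qquad r_k=\tfrac32s_k-\tfrac12s_{k-1},\quad w_k=\tfrac32y_k-\tfrac12y_{k-1}.\tag{1.2}$$

These vectors go back to the multi-step quasi-Newton methods of Ford and Moghrabi [5]. In [11] the quotient is truncated to a fixed interval $[0,\gamma_{\max}]$, and the proof that $\liminf\|g_k\|=0$ uses this truncation.

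General trust region theory allows the model Hessians $B_k$ to grow slowly. Powell [7] allowed linear growth, and Toint [8] required only $\sum_k(1+\max_{j\le k}\|B_j\|)^{-1}=\infty$. Diouane, Habiboullah and Orban [4] obtained the sharp complexity order $\varepsilon^{-2/(1-p)}$ when $\|B_k\|=O(k^p)$ with $0\le p<1$. These results treat $B_k$ as an arbitrary sequence subject to a bound. They do not decide whether a particular secant formula needs the bound.

The BB quotient never exceeds $L$, and neither does (1.2) on a quadratic. The question therefore does not arise in the theory of the BB method, including the sharp rate analysis of Yang and Yuan [9]. Burdakov, Dai and Huang [2] showed that the BB method can cycle on a strongly convex function, but their iteration has no acceptance test. In our examples every trial step passes even the monotone test.

Our aim is to find exactly what upper safeguard (1.2) needs. We replace $\gamma_{\max}$ by a sequence $\Gamma_k\in[1,\infty]$ and prove the following.

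(i) Global convergence is guaranteed if and only if $\liminf\Gamma_k/3^k=0$. When this condition fails and the initial radius is at least $\|g_0\|$, a single smooth strongly convex function defeats the method from every start outside the unit ball (Theorems 4.3 and 5.4).

(ii) With no upper bound, and the other parameters as in the experiments of [11], the method fails on $x^4/4$ from a suitable start. This persists under small $C^3$ perturbations of the function (Theorem 5.3).

(iii) With a fixed bound, the worst-case number of iterations needed to reach $\|g_k\|<\varepsilon$ has order $L(f_0-\inf f)\varepsilon^{-2}\log(\gamma_{\max}/L)$. The upper bound needs averaging weights bounded away from one. The lower bound needs $L$ and $\gamma_{\max}/L$ above an absolute constant and $\varepsilon$ small (Theorems 4.4 and 5.5).

(iv) The analogous scheme with $m+1$ points needs no upper bound if $m$ is odd. If $m$ is even and the first $m$ values of $\gamma_k$ are arbitrary, the criterion in (i) holds with $3$ replaced by an algebraic number $z_m>2$ (Theorems 4.3 and 5.1).

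Several of our examples are built by prescribing the iterates and then interpolating, a technique familiar from Cartis, Gould and Toint [3].

Section 2 states the algorithm and Section 3 describes the schemes. Section 4 proves the convergence and complexity bounds. Section 5 gives the matching examples, and Section 6 concludes.

## 2. Algorithm

The following is the method of [11] with a variable upper bound.

**Algorithm 2.1**

Step 0. Choose $x_0\in R^n$, $\Delta_0>0$, $\mu,c_1\in(0,1)$, weights $\eta_k\in[0,1]$, bounds $\Gamma_k\in[1,\infty]$ and a finite $\gamma_0\in[0,\Gamma_0]$. Put $k=0$, $C_0=f_0$ and $Q_0=1$.

Step 1. Terminate if $g_k=0$.

Step 2. Put $s_k=-g_k/\max\{\gamma_k,\|g_k\|/\Delta_k\}$ and $\mathrm{Pred}_k=-g_k^Ts_k-\frac12\gamma_k\|s_k\|^2$.

Step 3. If $C_k-f(x_k+s_k)<\mu\,\mathrm{Pred}_k$, replace $\Delta_k$ by $c_1\Delta_k$ and return to Step 2.

Step 4. Put $x_{k+1}=x_k+s_k$ and choose $\Delta_{k+1}\ge\Delta_k$.

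Step 5. Obtain $\gamma^*_{k+1}$ from Section 3 and put $\gamma_{k+1}=\max\{0,\min\{\gamma_{k+1}^*,\Gamma_{k+1}\}\}$.

Step 6. Put $Q_{k+1}=\eta_kQ_k+1$ and $C_{k+1}=(1-1/Q_{k+1})C_k+f_{k+1}/Q_{k+1}$. Increase $k$ by one and return to Step 1.

**Remark 2.2** Our results hold for every rule allowed in Step 4, including the one in [11]. The experiments there use $\Gamma_k\equiv10^6$, $\Delta_0=\|g_0\|$, $\mu=0.1$ and $\eta_k\equiv1$. An iteration always means an accepted step.

Since $0\le\gamma_k\|s_k\|\le\|g_k\|$, every trial step satisfies

$$\tfrac12\|g_k\|\|s_k\|\le\mathrm{Pred}_k\le\|g_k\|\|s_k\|.\tag{2.1}$$

Steps 3 and 6 then give $f_{k+1}\le C_{k+1}\le C_k$.

## 3. Multi-Point Schemes for the Scalar $\gamma_k$

### 3.1. The scheme with $m+1$ points

For $m\ge1$ define

$$\pi(z)=\sum_{j=1}^m\frac{(1-z)^j}{j}=\sum_{j=0}^m\pi_jz^j,\qquad P(z)=\frac{\pi(z)}{1-z}=\sum_{i=0}^{m-1}a_iz^i.$$

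Interpolate the last $m+1$ iterates and gradients at consecutive integers, and differentiate at the last node. The backward differentiation formula gives

$$r_k=\sum_{j=0}^m\pi_jx_{k+1-j}=\sum_{i=0}^{m-1}a_is_{k-i},\qquad w_k=\sum_{j=0}^m\pi_jg_{k+1-j}=\sum_{i=0}^{m-1}a_iy_{k-i}.\tag{3.1}$$

For $k\ge m-1$ we take $\gamma^*_{k+1}=r_k^Tw_k/r_k^Tr_k$, or the BB quotient if $r_k=0$. The starting values $\gamma_k\in[0,\Gamma_k]$, $k<m$, are arbitrary finite numbers.

The case $m=1$ is the BB method and the case $m=2$ is (1.2). For $m=2$, the *standard start* takes $\gamma_0=1$, as in [11], and takes the BB quotient for $\gamma_1^*$. The latter is (1.2) with $s_{-1}=y_{-1}=0$.

**Lemma 3.1** *If $m$ is odd, then $P>0$ on $[0,\infty)$. If $m$ is even, there is $z_m>2$ such that $P(z)/(z_m-z)$ is a polynomial that is positive on $[0,\infty)$, and $\pi$ is positive and increasing on $(z_m,\infty)$.*

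**Proof.** We have $P\ge1$ on $[0,1]$, $\pi(1)=0$ and $\pi'(z)=((1-z)^m-1)/z$. For odd $m$, $\pi$ decreases on $(1,\infty)$, so $P>0$ there. For even $m$, $\pi'<0$ on $(1,2)$, $\pi'>0$ on $(2,\infty)$, and $\pi(z)\to\infty$. Hence $\pi$ has exactly one zero $z_m>1$, which is simple and exceeds $2$. □

For example, $z_2=3$ and $z_4\approx2.621$.

### 3.2. The schemes in one variable

Let $n=1$, and consider a decreasing sequence $x_k$ with $g_k>0$. Put

$$d_k=x_k-x_{k+1},\qquad\gamma_k=g_k/d_k.$$

For $m=2$, the number $\gamma_{k+1}$ equals the quotient (1.2) exactly when

$$g_{k+1}(d_{k-1}-3d_k)=d_{k+1}(g_{k-1}-4g_k+3g_{k+1}),\qquad d_{k-1}\ne3d_k.\tag{$R_k$}$$

This relation is preserved when all $d_k$, or all $g_k$, are multiplied by a positive constant. The standard start reads

$$d_0=g_0,\qquad g_1d_0=d_1(g_0-g_1).\tag{3.2}$$

**Lemma 3.2** *Suppose that the numbers $g_k/d_k$ agree with the starting values and with the quotients of the scheme. Suppose also that $g_k/d_k\le\Gamma_k$, that $d_k\le\Delta_0$, and that the mean of $f'$ on $[x_{k+1},x_k]$ is at least $\mu g_k/2$. Then Algorithm 2.1 generates $x_k$ without rejecting any step, whatever the weights $\eta_k$.*

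**Proof.** By induction, $\Delta_k\ge\Delta_0\ge d_k$ and Step 5 does not truncate. The trial step is therefore $-d_k$, with $\mathrm{Pred}_k=g_kd_k/2$. It is accepted because $C_k-f_{k+1}\ge f_k-f_{k+1}\ge\mu g_kd_k/2$. □

## 4. Convergence Analysis

In this section $f$ is bounded below and $g$ is $L$-Lipschitz. Fix $\varepsilon>0$ and let $k_\varepsilon\le\infty$ be the first index with $\|g_k\|<\varepsilon$. Let $c\in(0,1)$ satisfy $c\le2c_1(1-\mu)$; Lemma 4.2 will also require $c$ to be small in terms of $m$. Put

$$\delta=\min\{\Delta_0,c\varepsilon/L\},\qquad\sigma=\mu\varepsilon\delta/2.$$

We call an accepted step with index $k<k_\varepsilon$ *short* if $\|s_k\|<\delta$, and *long* otherwise.

**Lemma 4.1** *The loop in Steps 2 and 3 is finite. A long step satisfies $f_{k+1}\le C_k-\sigma$. A short step satisfies $\gamma_k=\|g_k\|/\|s_k\|>L/c$ and $f_{k+1}\le f_k$.*

**Proof.** Every trial step $s$ satisfies

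$$f_k-f(x_k+s)\ge\|g_k\|\|s\|-\tfrac12L\|s\|^2.\tag{4.1}$$

By (2.1), it is accepted if $\|s\|\le2(1-\mu)\|g_k\|/L$. So the loop is finite, and the radius stays at least $\delta$ for $k<k_\varepsilon$. A short step therefore lies strictly inside the trust region. This gives the formula for $\gamma_k$, and (4.1) gives $f_{k+1}\le f_k$. The claim for long steps follows from (2.1) and Step 3. □

The next lemma shows that a long run of short steps must shrink at a prescribed rate. We use Pólya's theorem [6, Section 2.24] in the following form: if a real polynomial $p$ is positive on $[0,\infty)$, then for some integer $\nu\ge0$ all coefficients of $(1+z)^\nu p(z)$, up to its degree, are positive.

**Lemma 4.2** *If $c$ is small enough in terms of $m$, there is $K=K(m)$ with the following property. Let steps $p,\dots,q$ be short. If $m$ is odd, then $q-p\le K$. If $m$ is even, then*

$$\|s_k\|\le\frac{K\varepsilon}{L}z_m^{p-k},\qquad\gamma_k\ge\frac LKz_m^{k-p}\qquad(p\le k<q).\tag{4.2}$$

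**Proof.** All constants $K_i$ below depend only on $m$. For $p\le k\le q$ put $e_k=L\|s_k\|/\varepsilon\in(0,c)$. Lemma 4.1 gives $\gamma_k\ge L/e_k$.

Let $p+m-1\le k<q$. Then $\gamma_{k+1}^*\ge\gamma_{k+1}>L$. The BB quotient is at most $L$, so $r_k\neq0$ and

$$\|r_k\|\le\frac{\|w_k\|}{\gamma_{k+1}}\le e_{k+1}\sum_i|a_i|\|s_{k-i}\|.$$

The unit vectors $v_j=g_j/\|g_j\|$ satisfy $\|v_{j+1}-v_j\|\le2\|y_j\|/\|g_j\|\le2e_j$. Since $r_k=-\sum_ia_i\|s_{k-i}\|v_{k-i}$, replacing each $v_{k-i}$ by $v_k$ gives

$$\Big|\sum_ia_ie_{k-i}\Big|\le\sum_i|a_i|e_{k-i}\Big(e_{k+1}+2\sum_{j=1}^ie_{k-j}\Big).\tag{4.3}$$

By Lemma 3.1, Pólya's theorem applies to $P$ if $m$ is odd, and to $P(z)/(z_m-z)$ if $m$ is even. With the resulting $\nu$, write $M=\nu+m-1$ and $(1+z)^\nu P(z)=\sum_{i=0}^M\hat a_iz^i$. Adding (4.3) at $k,\dots,k-\nu$ with binomial weights yields

$$\Big|\sum_{i=0}^M\hat a_ie_{k-i}\Big|\le K_1\max_{-1\le i\le M}e_{k-i}\ \max_{0\le i\le M}e_{k-i}\qquad(p+M\le k<q).\tag{4.4}$$

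If $m$ is odd, all $\hat a_i$ are positive. Then (4.4) is impossible once $K_1c<\min_i\hat a_i$, so $q\le p+M$.

If $m$ is even, then $(1+z)^\nu P(z)=(z_m-z)\sum_{i=0}^{M-1}b_iz^i$ with all $b_i>0$. Put $E_k=\sum_ib_ie_{k-i}$. Inequality (4.4) implies

$$|z_mE_k-E_{k-1}|\le\tau_k(z_mE_k+E_{k-1}),\qquad\tau_k=K_2\max_{-1\le i\le M}e_{k-i}.\tag{4.5}$$

Take $c$ with $K_2c\le1/5$. As $z_m>2$, we obtain

$$E_k\le\frac1{z_m}\,\frac{1+\tau_k}{1-\tau_k}\,E_{k-1}\le\frac34E_{k-1}.\tag{4.6}$$

Hence $e_k\le K_3(3/4)^{k-p}$ for $p\le k<q$. Only the last $\tau_k$ involves $e_q$, so $\sum_k\tau_k\le K_4$. The product of the factors $(1+\tau_k)/(1-\tau_k)$ is therefore bounded in terms of $m$. The first inequality in (4.6) now gives $e_k\le Kz_m^{p-k}$, which proves (4.2). □

**Theorem 4.3** *Suppose that $m$ is odd, or that $m$ is even and $\liminf\Gamma_k/z_m^k=0$. Then, for any weights $\eta_k\in[0,1]$, Algorithm 2.1 either terminates or satisfies $\liminf\|g_k\|=0$.*

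*More precisely, for arbitrary $m$ and $\Gamma_k$, an infinite run with $\liminf\|g_k\|>0$ has $m$ even, $\liminf\gamma_k/z_m^k>0$, and $\|x_k-\bar x\|=O(z_m^{-k})$ for a nonstationary point $\bar x$.*

**Proof.** It suffices to prove the second statement. Take $\varepsilon=\inf_k\|g_k\|>0$, so that $k_\varepsilon=\infty$.

Suppose there are infinitely many long steps $k_0<k_1<\cdots$. Lemma 4.1 gives $f_j\le C_{k_i}-\sigma$ for $k_i<j\le k_{i+1}$. The value $C_{k_{i+1}}$ is a convex combination of these $f_j$ and of $C_{k_i}$. Since $Q_j\le j+1$, the weight of $C_{k_i}$ is

$$\prod_{j=k_i+1}^{k_{i+1}}\Big(1-\frac1{Q_j}\Big)\le\frac{k_i+1}{k_{i+1}+1}=:\omega_i.$$

Thus $C_{k_{i+1}}\le C_{k_i}-\sigma(1-\omega_i)$. We have $0<\omega_i<1$ and $\prod_i\omega_i=0$, so $\sum_i(1-\omega_i)=\infty$. This contradicts $C_k\ge\inf f$.

Hence all steps from some index $p$ on are short. Lemma 4.2, with $q$ arbitrarily large, shows that $m$ is even and that (4.2) holds for all $k\ge p$. The assertions follow. □

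**Theorem 4.4** *Let $\eta_k\le\eta<1$, $f_0-\inf f\le F$ and $\varepsilon\le L\Delta_0$. There is $K=K(m,\mu,c_1,\eta)$ such that $k_\varepsilon\le K(1+LF/\varepsilon^2)$ if $m$ is odd, and*

$$k_\varepsilon\le K\Big(1+\frac{LF}{\varepsilon^2}\Big)\log\Big(2+\frac{\gamma_{\max}}L\Big)\tag{4.7}$$

*if $m$ is even and $\Gamma_k\equiv\gamma_{\max}$.*

**Proof.** Here $\sigma=\mu c\varepsilon^2/(2L)$ and $Q_k\le1/(1-\eta)$. Each long step lowers $C_k$ by at least $(1-\eta)\sigma$, so there are at most $F/((1-\eta)\sigma)$ long steps. The number of maximal runs of short steps is at most one more than this. By Lemma 4.2, each run has bounded length if $m$ is odd. If $m$ is even, (4.2) and $\gamma_k\le\gamma_{\max}$ bound its length by a constant times $\log(2+\gamma_{\max}/L)$. □

**Remark 4.5** Scheme II of [11], with weight $\theta\ge0$, uses the quotient

$$\|s_k\|^{-2}\int_0^1(1+\theta(2t-1))\phi''(t)\,dt,\qquad\phi(t)=f(x_k+ts_k).$$

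This is at most $(1+\theta/2)L$. If $c\le(1+\theta/2)^{-1}$, no step with $k\ge1$ is short. The conclusions for odd $m$ therefore hold for Scheme II, with constants that also depend on $\theta$.

**Remark 4.6** Suppose that a run with $m=2$ fails as in Theorem 4.3, and that $f$ is $C^2$ near $\bar x$. Then $\bar g=g(\bar x)$ is an eigenvector of $\bar G=\nabla^2f(\bar x)$.

To see this, take $\nu=0$ and $E_k=e_k/2$ in (4.5). Since $\sum\tau_k<\infty$, both $3^k\|s_k\|$ and $\gamma_k/3^k$ have finite positive limits. From $\gamma_{k+1}\|r_k\|\le\|w_k\|\le L\|r_k\|+o(3^{-k})$ we get $\|r_k\|=o(9^{-k})$. If $\Pi_k$ is the orthogonal projection onto $g_k^\perp$, then

$$2\Pi_kr_k=-\Pi_ky_{k-1}/\gamma_{k-1}=(\Pi_k\bar G\bar g+o(1))/\gamma_{k-1}^2.$$

Hence $\Pi_k\bar G\bar g\to0$, as claimed.

## 5. Counterexamples and Lower Bounds

### 5.1. Sharpness for every even $m$

**Theorem 5.1** *Let $m$ be even and $\liminf\Gamma_k/z_m^k>0$. There are a strongly convex $f\in C^\infty(R)$ with Lipschitz derivative, a point $x_0$ and starting values $\gamma_0,\dots,\gamma_{m-1}$ for which Algorithm 2.1 converges to a nonstationary point.*

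**Proof.** Write $z=z_m$ and $(\mathcal LX)(t)=\sum_{j=0}^m\pi_jX(z^jt)$. The operator $\mathcal L$ multiplies $t^i$ by $\pi(z^i)$. By Lemma 3.1, this factor vanishes for $i=0,1$ and is at least $\pi(z^2)>0$ for $i\ge2$.

Let $Y(t)=1+t+t^2$. On power series use the submultiplicative norm $\|\sum X_it^i\|=\sum|X_i|3^{-i}$. Then $\|t^2/Y\|\le\frac19/(1-\frac49)=\frac15$. Therefore

$$X\ \longmapsto\ t+\pi(z^2)\,\mathcal L^{-1}\Big[\frac{t^2}{Y(t)}\big(X(t)-X(t/z)\big)\Big]$$

is a contraction, where $\mathcal L^{-1}$ acts termwise on the powers $t^i$ with $i\ge2$. Its fixed point is analytic near $0$, has $X(0)=0$ and $X'(0)=1$, and satisfies

$$Y(t)\,\mathcal LX(t)=\big(X(t)-X(t/z)\big)\,\mathcal LY(t),\qquad\mathcal LY(t)=\pi(z^2)t^2.\tag{5.1}$$

The function $h=Y\circ X^{-1}$ has $h(0)=h'(0)=1$. Extend it from a neighborhood of $0$ to a smooth function on $R$ whose derivative lies between two positive constants. Put $f'=\lambda h$ with $\lambda>0$, and $x_k=X(t_0z^{-k})$.

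Choose $t_0>0$ so small that $x_k$ decreases within this neighborhood, (5.1) holds on $[0,t_0]$, $x_0\le\Delta_0$ and $h(x_0)<2$. For $k\ge m-1$, equation (5.1) at $t=t_0z^{-k-1}$ says that $g_{k+1}r_k=d_{k+1}w_k\ne0$. Hence $\gamma_{k+1}^*=g_{k+1}/d_{k+1}$.

Finally, $g_k/d_k=O(\lambda z^k)$ and $\inf_k\Gamma_k/z^k>0$. Lemma 3.2 therefore applies for small $\lambda$, with starting values $g_k/d_k$. The iterates tend to $0$, where $f'(0)=\lambda$. □

In the rest of this section, $m=2$ and the standard start is used.

### 5.2. A quartic example

Put $t_k=d_{k-1}/d_k$. Relation $(R_k)$ becomes

$$t_{k+1}=\frac{\beta_k}{t_k-3},\qquad\beta_k=3+\frac{g_{k-1}-4g_k}{g_{k+1}}.\tag{5.2}$$

**Lemma 5.2** *Let $f'$ be positive, Lipschitz and strictly convex on a compact interval $J$, with $\max_Jf'<4\min_Jf'$. Let $x_1>x_2>x_3$ depend continuously on a parameter in a compact interval. Suppose that $[x_1-\frac32d_1,x_1]\subset J$ throughout, and that $t_2$ takes both values $3$ and $4$.*

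*Then, for some parameter value, (5.2) defines an infinite sequence in $J$ with $3<t_k\le4$ for all $k\ge2$. Moreover, $3^kd_k$ has a finite positive limit.*

**Proof.** We construct nested compact parameter intervals $I_k$, $k\ge2$, with two properties:

- On $I_k$, the ratios $t_2,\dots,t_k$ are continuous and lie in $[3,4]$.
- The ratio $t_k$ equals $3$ at one endpoint and nowhere else, and equals $4$ at the other endpoint.

The interval $I_2$ exists by continuity. Suppose $I_k$ is given. On it, $d_1+\dots+d_k\le\frac32d_1$, so $x_1,\dots,x_{k+1}\in J$. Thus $\beta_k$ is continuous and $\beta_k<3$.

At the endpoint where $t_k=3$, we have $x_k=\frac14x_{k-1}+\frac34x_{k+1}$. Strict convexity of $f'$ gives $\beta_k>0$ there. So $t_{k+1}$ tends to $+\infty$ at this endpoint, is continuous on the rest of $I_k$, and is less than $3$ at the other endpoint. This yields $I_{k+1}\subset I_k$, on which $t_k>3$.

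Any parameter in $\bigcap_kI_k$ gives the required sequence. For it, $d_k=O(3^{-k})$, and Lipschitz continuity gives $0<t_k-3=\beta_k/t_{k+1}=O(3^{-k})$. Hence $\prod_k(3/t_k)$ converges to a positive number. □

**Theorem 5.3** *Let $\Gamma_k\equiv\infty$, $\mu\le1/2$ and $\Delta_0\ge|g_0|$. For $f(x)=x^4/4$ there is $x_0\in[0.63,0.71]$ from which Algorithm 2.1 converges to a point of $J=[0.25,0.39]$. The same holds for every $f$ sufficiently close to $x^4/4$ in $C^3[0.25,0.71]$. This includes the strongly convex polynomials $x^4/4+\lambda x^2$ with small $\lambda>0$.*

**Proof.** Let $x_0\in[\sqrt{0.4},\sqrt{0.5}]$ and $\alpha=1-x_0^2\in[0.5,0.6]$. From (3.2),

$$x_1=\alpha x_0\in[0.353,0.38],\qquad d_1=\frac{\alpha^2x_1}{1+\alpha+\alpha^2}\le\frac9{49}x_1,\qquad t_1=\alpha^{-3}-1>3.$$

Thus $[x_1-\frac32d_1,x_1]$ lies in the interior of $J$. Also $(0.39/0.25)^3<4$.

Since $g_0>4g_1$, we have $\beta_1>3$, so $t_2=\beta_1/(t_1-3)$ is positive and continuous. At $\alpha=0.6$ we get $t_2>81/17>4$. At $\alpha=0.5$ we have $t_1=7$ and $x_2=3x_0/7$, so $t_2=(3+343/54)/4<3$. Lemma 5.2 therefore applies.

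For the resulting sequence, $d_k\le d_0\le\Delta_0$. The mean of $f'$ over step $k\ge1$ is at least $\min_Jf'>g_k/4$. Over step $0$ it equals $g_0(1+\alpha+\alpha^2+\alpha^3)/4>g_0/4$. Lemma 3.2 shows that the algorithm generates the sequence.

The conditions used on $t_1$, $\beta_1$, $t_2$, $J$ and the means are strict, and $f'''>0$ on $J$. They persist under small $C^3$ perturbations. □

We call the sequence found for $x^4/4$ the *reference orbit*, and denote it by $(\hat x_k,\hat g_k,\hat d_k)$. Let $\bar x>0$ be its limit and $\bar g=\bar x^3$. After discarding finitely many terms and renumbering from $0$, we have

$$3<\hat d_k/\hat d_{k+1}\le4,\qquad\bar g<\hat g_k<2\bar g\quad(k\ge0),\qquad0<\lim3^k\hat d_k<\infty.\tag{5.3}$$

### 5.3. Failure from every distant starting point

**Theorem 5.4** *Let $n\ge1$, $\mu\in(0,1)$ and $\liminf\Gamma_k/3^k>0$. There are $\varrho>0$ and a strongly convex $f\in C^\infty(R^n)$, with Lipschitz gradient and minimizer $0$, that have the following property. For every $x_0$ with $\|x_0\|\ge1$, every $\Delta_0\ge\|g_0\|$ and all weights $\eta_k$, Algorithm 2.1 rejects no step and*

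$$x_k\to\varrho\,x_0/\|x_0\|.$$

**Proof.** We first work in one variable. We build one failing orbit that respects the bounds $\Gamma_k$, and then make all distant starting points merge into it at $x_3$.

*(a) The failing orbit.* Fix $N\ge4$ and put $(x_k,g_k)=(\hat x_{k-N},\hat g_{k-N})$ for $k\ge N$. For $k=N,\dots,3$ define

$$g_{k-1}=4g_k,\qquad d_{k-1}=3d_k+3d_{k+1},\qquad x_{k-1}=x_k+d_{k-1}.$$

Then $(R_k)$ holds for all $k\ge3$. For $3\le k\le N$, backward induction gives $t_k=3+3/t_{k+1}\in[15/4,4)$, and hence

$$15/16\le\gamma_k/\gamma_{k-1}=t_k/4<1.\tag{5.4}$$

Multiply all $g_k$ by the constant $\lambda>0$ that makes $\gamma_2=1$. Then $\gamma_k\le1$ for $2\le k\le N$. By (5.3), $\gamma_k\le K3^{k-N}$ for $k\ge N$, with $K$ independent of $N$. We fix $N$ so large that $\gamma_k\le\Gamma_k$ for all $k\ge2$.

*(b) The first three steps.* Keep the data with $k\ge3$ fixed. Put $d_0=g_0=1/u$ and regard $d_1,g_1,d_2,g_2$ as unknowns. The equations in (3.2), $(R_1)$, $(R_2)$ and $(R_3)$ become

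$$\begin{aligned}
g_1&=d_1(1-ug_1),\\
g_2(1-3ud_1)&=d_2(1-4ug_1+3ug_2),\\
\gamma_3(d_1-3d_2)&=g_1-4g_2+3g_3,\\
\gamma_4(d_2-3d_3)&=g_2-4g_3+3g_4.
\end{aligned}\tag{5.5}$$

At $u=0$ this system is linear, and it is nonsingular because $\gamma_3,\gamma_4<1$. Its solution is

$$d_2=g_2=4g_3,\qquad d_1=g_1=3g_2+g_3/(1-\gamma_3).$$

The implicit function theorem gives a smooth solution for small $|u|$. Let a dot denote the derivative at $u=0$. Differentiating (5.5) gives

$$\dot d_2=\frac{g_2(g_1-3g_2)}{1-\gamma_4},\qquad\dot g_2=\gamma_4\dot d_2,$$

$$\dot g_1=\frac{\gamma_3g_1^2+(4\gamma_4-3\gamma_3)\dot d_2}{1-\gamma_3},\qquad\dot d_1=\dot g_1+g_1^2.$$

All four derivatives are positive by (5.4).

Put $x_2=x_3+d_2$, $x_1=x_2+d_1$ and $x_0=x_1+1/u$. For $i=1,2$ and small $|u|$, the curve $(x_i(u),g_i(u))$ is the graph of a smooth function with positive derivative. For small $u>0$, the curve $(x_0(u),g_0(u))$ is a smooth graph over a half-line. Its slope is $1/(1-u^2x_1'(u))$, which tends to $1$.

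*(c) Interpolation.* Choose a smooth odd function $h$ with $h'>0$ such that:

- $h$ is linear near $0$, and $h(x)=\lambda x^3$ on $[\bar x,x_N]$;
- $h(x_k)=g_k$ for $3\le k<N$;
- the graph of $h$ contains the three curves from (b) for all sufficiently small $u$.

This is possible because there are finitely many prescribed pieces and points, their values are strictly increasing, and every piece has positive slope. As $h'\to1$ at infinity, $h'$ lies between two positive constants.

By taking the pieces near $x_1(0)$ and $x_2(0)$ short, we can keep $h$ arbitrarily close on $[x_N,x_1(0)]$ to the polygon through the points $(x_k,g_k)$, $1\le k\le N$, with $u=0$. So we may assume that the mean of $h$ over step $k$ exceeds $g_k/2$ for $1\le k<N$ and all small $u$. For $k\ge N$ the same follows from (5.3). For $k=0$, the mean divided by $g_0$ tends to $1/2>\mu/2$ as $u\to0$.

For small $u>0$ we also have $\gamma_1=1-ug_1<1$, and $\gamma_2<1$ because $\dot g_2<\dot d_2$. Moreover $d_{k-1}>3d_k$ for every $k\ge1$. Lemma 3.2 now applies with $f'=h$. Hence there is $\Lambda>0$ such that every start $x_0\ge\Lambda$ gives $x_k\to\bar x$.

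*(d) Extension to $R^n$.* Let $\tilde f(x)=\int_0^{\|x\|}h(t)\,dt$. This function is smooth because $h$ is linear near $0$. Its Hessian eigenvalues are among $h'(\|x\|)$ and $h(\|x\|)/\|x\|$, so they lie between two positive constants. For $\|x_0\|\ge\Lambda$, the iterates stay on the ray through $x_0$ and follow the one-dimensional run.

Finally put $f(x)=\Lambda^{-2}\tilde f(\Lambda x)$. This divides the iterates and gradients by $\Lambda$, and leaves $\gamma_k$ and the acceptance test unchanged. The theorem holds with $\varrho=\bar x/\Lambda$. □

### 5.4. The logarithmic factor is necessary

**Theorem 5.5** *There is an absolute constant $K$ with the following property. Let $\Gamma_k\equiv\gamma_{\max}$, $L\ge K$, $\gamma_{\max}\ge KL$ and $0<\varepsilon\le\min\{\Delta_0,\sqrt F\}/K$. Then there are $x_0\in R$ and $f:R\to R$, with $L$-Lipschitz derivative and $f_0-\inf f\le F$, such that for every $\mu\in(0,1)$ and all weights $\eta_k$,*

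$$k_\varepsilon\ge\frac1K\,\frac{LF}{\varepsilon^2}\,\log\frac{\gamma_{\max}}L.$$

**Proof.** We join many finite pieces of the reference orbit. All constants $K_i$ below are absolute.

*(a) A link between two pieces.* Number six consecutive pairs $(d_k,g_k)$ locally from $1$ to $6$. Pairs 1 and 2 end one piece, and pairs 5 and 6 begin the next. We solve the equations in $(R_2),\dots,(R_5)$ for pairs 3 and 4.

Consider first the limiting data

$$d_1=d_2=0,\quad d_5=3,\quad d_6=1,\quad g_1=g_2=g_5=g_6=1.\tag{5.6}$$

The equations with $k=5$ and $k=4$ give $d_4=8+g_4$ and $d_3=33+3g_3-9g_4$. The equation with $k=2$ is $d_3(g_3-1)=0$. At $g_3=1$, the equation with $k=3$ reduces to

$$8g_4^2-43g_4+8=0,$$

which has a simple root $\chi\in(0.19,0.2)$. Thus

$$(d_3,g_3,d_4,g_4)=(36-9\chi,\ 1,\ 8+\chi,\ \chi)\tag{5.7}$$

is a solution. After $d_3$ and $d_4$ are eliminated, the Jacobian in $(g_3,g_4)$ at this solution is triangular and nonsingular.

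By the implicit function theorem, there is $\xi\in(0,0.01)$ such that all data within $\xi$ of (5.6) admit a solution within $0.01$ of (5.7). Such a solution is positive and has $d_{k-1}\ne3d_k$ for $k=3,4,5$. The equation with $k=2$ also gives

$$3(g_3-g_2)=(g_2-g_1)+(g_3/d_3)(d_1-3d_2).\tag{5.8}$$

If pairs 1 and 2 are exactly as in (5.6), then $g_3=1$ and $g_4d_3=d_4(g_3-g_4)$. This is the second condition in (3.2). In that case pairs 3 and 4 can serve as the first two pairs of a run, and we call them an *initial link*.

*(b) The sequence.* Take a sufficiently late tail of the reference orbit and rescale its steps and gradients. This gives a fixed sequence $(D_i,G_i)_{i\ge0}$ that satisfies $(R_i)$ for $i\ge1$, with $3<D_i/D_{i+1}\le4$ and

$$D_1=1,\qquad|D_0-3|\le\xi,\qquad|G_i-1|\le\xi,$$

$$K_1^{-1}\le3^iD_i\le K_1,\qquad|G_i-G_{i+1}|\le K_1D_i.$$

Let $B(\ell,j)$ be the piece $(3^{-j}D_i,G_i)_{0\le i\le\ell}$. Fix $\ell_0\ge3$ with $K_13^{1-\ell_0}\le\xi$.

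For integers $j\ge0$, $\ell\ge\ell_0$ and $S\ge1$, take an initial link, then $B(\ell+j,0)$, and then $S$ copies of $B(\ell,j)$, each preceded by a link. These later links exist because their data lie within $\xi$ of (5.6) after all steps are multiplied by $3^j$. The whole sequence satisfies $(R_k)$ at every interior index. The condition $d_1\ne3d_2$ at such a link is inherited from the preceding piece.

Multiply all steps by the constant, close to $1/34$, that makes $d_0=g_0$. Then multiply all steps and gradients by $10\varepsilon$. The resulting sequence satisfies (3.2), and for some $K_2\ge1$,

$$\varepsilon<g_k\le K_2\varepsilon,\qquad d_k\le K_2\varepsilon,\qquad g_k/d_k\le K_23^{\ell+j},$$

$$|g_k-g_{k+1}|\le K_23^jd_k,\qquad\sum_kd_k\le K_2\varepsilon(1+S3^{-j}).$$

At the last step of a piece, the bound on $|g_k-g_{k+1}|$ follows from (5.8). The other bounds follow directly from (5.7) and the properties of $(D_i,G_i)$.

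*(c) The function.* Put $x_0=0$ and $x_{k+1}=x_k-d_k$. Let $f'$ interpolate the points $(x_k,g_k)$ linearly and be constant to the right of $x_0$. To the left of the last point, let it fall to zero with slope $1$ and then remain zero. Then $f'$ has Lipschitz constant at most $K_23^j$, and

$$f_0-\inf f\le K_3\varepsilon^2(1+S3^{-j}).$$

Choose

$$j=\lfloor\log_3(L/K_2)\rfloor,\qquad\ell=\lfloor\log_3(\gamma_{\max}/L)\rfloor,\qquad S=\lfloor3^jF/(2K_3\varepsilon^2)\rfloor.$$

For $K$ large enough, the hypotheses give $j\ge0$, $\ell\ge\ell_0$, $2K_3\varepsilon^2\le F$ and $d_k\le\Delta_0$. It follows that $S\ge1$, that $f'$ is $L$-Lipschitz, that $f_0-\inf f\le F$, and that $g_k/d_k\le\gamma_{\max}$.

The mean of $f'$ over step $k$ is $(g_k+g_{k+1})/2>g_k/2$. By Lemma 3.2, the algorithm follows the whole sequence. Hence $k_\varepsilon\ge S\ell$, which gives the stated bound after enlarging $K$. □

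## 6. Conclusion

For functions that are bounded below and have a Lipschitz gradient, the two schemes of [11] differ in their need for an upper safeguard. Scheme II needs none. Scheme I needs one even on strongly convex polynomials, and the exact requirement is $\liminf\Gamma_k/3^k=0$. In the parameter range of Theorems 4.4 and 5.5, a fixed bound costs a factor of order $\log(\gamma_{\max}/L)$ in the worst case.

The cause is the positive root of the polynomial $P$. It allows $r_k$ to nearly vanish along a geometrically shrinking sequence of steps. Schemes with an even number of equally spaced points have no such root.

These are worst-case results. The function in Theorem 5.4 is specially constructed, and Remark 4.6 restricts where failure can occur in several variables. For even $m\ge4$, we have not shown that failure occurs under a prescribed start-up rule, or that (4.7) is sharp.
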